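\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\loss}{\mathcal L}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\diam}{\mathrm{diam}}

\title{Sharp Limits of Joint Maximum Likelihood Estimation for Item Factor Analysis with Chains of Linked Test Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained joint maximum likelihood estimator (CJMLE) recovers factor loadings when responses are sampled uniformly at random, and it has therefore been suggested for test linking. This paper determines how many forms it can link. We consider the logistic model with a fixed number of factors, bounded parameters, and nondegenerate item blocks and person groups. In a chain of $T$ forms, each form is taken by $s$ people and shares $m$ items with the next. When $m$, $s/m$ and $T$ exceed constants, and under mild conditions on the parameter class, the worst-case mean squared error of the CJMLE loadings has order $\min\{1,\,1/s+T^2/m^2\}$. Uniform consistency thus holds exactly when $T/m\to0$, however many people take each form. The upper bound extends to all connected bounded-degree designs through the spectral gap, and the lower bound to layered designs with multiple links. In a two-factor example with identical groups, the estimated axes turn along the chain at an explicit rate. If $s$ is at most polynomial in $m$, the minimax risk for the chain has order $\min\{1,\,1/s+T/(sm)\}$, so another estimator can link about $s$ times as many forms.
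\end{abstract}

\section{Introduction}

Item factor analysis is often applied to data in which no respondent sees more than a small part of the item pool. A testing program administers a sequence of forms, and common items carry the latent scale from each form to the next. An exploratory analysis of the pooled data is meaningful only if the estimated factors keep their units and directions along the sequence.

Chen, Li and Zhang (2019) studied the constrained joint maximum likelihood estimator (CJMLE) for $N$ people and $J$ items. They proved that it recovers the loadings up to a rotation when responses are sampled independently with equal probabilities and their expected number is at least $(N+J)\log(NJ)$. On this basis they suggested test equating and linking as applications. The error bounds were sharpened by Chen, Li and Zhang (2020) and Chen and Li (2022). Entrywise guarantees for related estimators were given by Chen and Li (2024) and Huang and Gu (2026). These results concern complete data or independent sampling, and they do not cover a long sequence of forms.

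The closest earlier result is that of Chen, Li, Ouyang and Xu (2023) for the Rasch model, in which there are no loadings and the log-likelihood is concave. They allow connected deterministic designs. For a chain of $T$ forms with $m$ common items per link, their sufficient conditions for consistency include $T/m\to0$. Chains of overlapping submatrices have also been studied for real-valued data (Bishop and Yu, 2014; Zheng and Tang, 2024), and Chen, Xi and Yu (2024) relate the error in additive models to effective resistance. For paired comparisons on a line graph, Chen (2023) observed that higher-order error terms may add up and dominate. In psychometrics, the accumulation of random equating error was analyzed by Guo (2010), and multiple links have been examined as a remedy (Guo, Liu, Dorans and Feigenbaum, 2011). To our knowledge, neither the rate of joint maximum likelihood for loadings nor the minimax rate was known for a growing chain of binary tests.

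In this paper we find both rates for the logistic model, under the regularity and growth conditions of Section~\ref{sec:main}. The difficulty for the CJMLE is the incidental parameter bias (Neyman and Scott, 1948). Within one form this bias has order $1/m$, as in nonlinear panel models (Fern\'andez-Val and Weidner, 2016). However, an item is biased differently in the two forms that contain it, and the likelihood absorbs the difference by changing the latent coordinates between the forms. We construct examples in which these changes add up, although all groups have the same trait distribution. The CJMLE then fails once $T$ is of order $m$, and we prove that it cannot fail earlier. In contrast, with $s$ people per form and $s$ polynomial in $m$, consistent estimation remains possible until $T$ is of order $sm$.

The analysis applies to every global maximizer, whether or not the constraints are active. It rests on an inequality that bounds the distance from the maximizer to any feasible, nondegenerate and nearly stationary point, with constants that do not depend on the number of forms.

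Section~\ref{sec:main} describes the designs and states the results. Section~\ref{sec:alg} constructs the estimator that attains the minimax rate, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material at the end.

\section{Joint Maximum Likelihood Estimation under Linking Designs}\label{sec:main}

\subsection{Model and Linking Designs}

Person $i$ has traits $\theta_i\in\mathbb R^K$, and item $j$ has intercept $d_j$ and loadings $a_j\in\mathbb R^K$. Write $x_i=(1,\theta_i)$ and $\beta_j=(d_j,a_j)$, as column vectors. The responses are independent, with
\[
P(Y_{ij}=1)=f(x_i^\top\beta_j),\qquad f(y)=e^y/(1+e^y).
\]
True values carry a star, and $\avg$ denotes an arithmetic mean.

A \emph{linking design} is a connected simple graph $(\mathcal V,\mathcal E)$ with at least one edge and degrees at most $d_{\max}$. Each vertex $b$ is a block of $m$ items. Each edge $e=\{b,b'\}$ is a group of $s$ people, who answer the form made of blocks $b$ and $b'$. Thus $J=m|\mathcal V|$ and $N=s|\mathcal E|$. We assume $s\ge m$ throughout. Let $\diam$ be the diameter of the graph and $\lambda$ the smallest positive eigenvalue of its Laplacian.

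The \emph{chain} of length $T$ is the path on $\{0,\dots,T\}$. More generally, a design is \emph{layered} with length $T$ if $\mathcal V=\{0,\dots,T\}\times\mathcal A$ for a finite set $\mathcal A$, all pairs $\{(t,y),(t+1,y)\}$ are edges, and every edge joins equal or consecutive layers $t$. Chains and grids $\{0,\dots,T\}^d$ are layered, and both have $\lambda=2-2\cos(\pi/(T+1))$, which is of order $T^{-2}$.

\subsection{The Estimator and Regularity Conditions}

The CJMLE $(\hat x_i,\hat\beta_j)$ is any measurable global maximizer of
\begin{equation}\label{eq:lik}
\ell=\sum_{(i,j)\text{ observed}}\big\{Y_{ij}x_i^\top\beta_j-\log(1+e^{x_i^\top\beta_j})\big\}
\quad\text{subject to}\quad \|x_i\|\le C,\ \ \|\beta_j\|\le C.
\end{equation}
Let $\hat A$ be its loading matrix and $\hat\Sigma$ the empirical covariance matrix of $\hat\theta_1,\dots,\hat\theta_N$. The standardized loading matrix is $\tilde A=\hat A\hat\Sigma^{1/2}$, with rows $\tilde a_j$. We use the loss of Chen, Li and Zhang (2019),
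\[
\loss(A)=\min_{Q^\top Q=I}\frac1{JK}\|A^*-AQ\|_F^2 .
\]
Let $\mathcal P$ be the class of true parameters that satisfy the following conditions.
\begin{enumerate}
\item[B1.] $\|x_i^*\|\le C_0$ and $\|\beta_j^*\|\le C_0$, where $C_0<C$.
\item[B2.] Over all $N$ people, $\avg_i\theta_i^*=0$ and $\avg_i\theta_i^*\theta_i^{*\top}=I$.
\item[B3.] For some $c_0>0$, the empirical covariance matrix of the $\theta_i^*$ in every group is at least $c_0I$, and $\avg_{j\in b}a_j^*a_j^{*\top}\succeq c_0I$ in every block.
\end{enumerate}
These imply conditions A1, A3 and A4 of Chen, Li and Zhang (2019), and the logistic link satisfies their A2. It is their uniform sampling condition A5 that we replace. Condition B3 says that every link carries information on all $K$ factors. For the lower bounds we also need the class to contain our examples.
\begin{enumerate}
\item[B4.] $C_0\ge4\sqrt K$, $c_0\le1/(4K)$, $m$ is a multiple of $2K$, and $s$ is a multiple of $3\cdot2^K$.
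\end{enumerate}
This is compatible with their default choice $C=5\sqrt K$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $K,C,C_0,c_0,d_{\max}$, and on the exponent $\kappa$ where it appears. They do not depend on $s$, $m$ or the size of the graph.

\subsection{Theoretical Properties: Accuracy of Linking}

\begin{theorem}\label{thm:upper}
Suppose that B1--B3 hold. For every linking design,
\[
\E\,\loss(\tilde A)\lesssim\frac1s+\frac1{\lambda m^2},
\qquad
\E\avg_{(i,j)\text{ observed}}(\hat x_i^\top\hat\beta_j-x_i^{*\top}\beta_j^*)^2\lesssim\frac1m .
\]
\end{theorem}

The second bound has the usual order, the number of parameters divided by the number of responses. Propagating it through the graph would give only $1/(\lambda m)$ for the loadings, and hence consistency on chains with $T=o(\sqrt m)$. The first bound reaches $T=o(m)$.

\subsection{Theoretical Properties: Drift of the Scale}

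\begin{theorem}\label{thm:lower}
Suppose that B4 holds. There is a constant $M_0$ such that, for every layered design with $T\ge6$, $m\ge M_0$ and $s\ge M_0m$,
\[
\sup_{\mathcal P}\E\,\loss(\tilde A)\gtrsim\min\Big\{1,\ \frac1s+\frac{T^2}{m^2}\Big\}.
\]
For chains and grids, the two sides have the same order.
\end{theorem}

The term $T^2/m^2$ comes from an example in which all groups have the same traits, all intercepts are zero, and each item loads on one factor with loading $1$, $2$ or $3$. While the blocks cycle through these three values, the estimated unit of measurement changes geometrically. Larger groups do not remove this error, and neither do additional links between neighboring layers within the degree bound.

\subsection{Theoretical Properties: Drift of the Factor Axes}

The constraints in \eqref{eq:lik} limit how far the unit can drift, but they place no limit on rotation. Let $K=2$, let $\Rot(\varphi)$ be the rotation through angle $\varphi$, fix $r\in[1,4]$, and put
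\[
\alpha_t=r\big(\cos(2\pi t/3),\ \sin(2\pi t/3)\big).
\]
On a chain, let half of the items in block $t$ have loading vector $\alpha_t$ and half have $\alpha_{t+1}$. All intercepts are zero. In every group, the people are divided equally among the six vectors of length $\sqrt2$ that are orthogonal to one of $\alpha_0,\alpha_1,\alpha_2$. Each group has mean zero and covariance $I$, and each block has $\avg a_j^*a_j^{*\top}\succeq(r^2/4)I$. Under B4 this example therefore belongs to $\mathcal P$. Define
\begin{equation}\label{eq:rho}
\xi=r\sqrt{3/2},\qquad \rho=\frac{4\tanh(\xi/2)}{\sqrt3\,\xi\,\{3+8f'(\xi)\}},
\end{equation}
and let $t_j$ be the block of item $j$.

\begin{theorem}\label{thm:rot}
In this example, suppose that B4 holds, $m\to\infty$ and $s/m\to\infty$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $T/m\to\tau\in(0,\infty)$, there are random orthogonal matrices $O$ such that
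\[
\avg_j\big\|\tilde a_j-O\Rot(\rho t_j/m)a_j^*\big\|^2\to0,
\qquad\text{and}\qquad
\loss(\tilde A)\to r^2\Big(1-\frac{|\sin(\rho\tau/2)|}{\rho\tau/2}\Big).
\]
\item[(b)] If $T/m\to\infty$, then $J^{-1}\tilde A^\top A^*\to0$.
\end{enumerate}
\end{theorem}

For $r=3/2$ we have $\rho\approx0.23$, so the axes make a quarter turn every $6.8m$ forms. In case (b), the estimated loadings are asymptotically orthogonal to the true ones, and no rotation makes them more accurate than the zero matrix. The observed logits are nevertheless estimated consistently, by Theorem~\ref{thm:upper}. Moreover, the number of responses, $2smT$, eventually exceeds $(N+J)\log(NJ)$ whenever $s$ and $T$ are polynomial in $m$.

\subsection{Extension: Comparison with Arbitrary Estimators}

Let $\mathcal R=\inf_{\bar A}\sup_{\mathcal P}\E\,\loss(\bar A)$, where the infimum is over all estimators, including randomized ones.

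\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(a)] If $s\le m^\kappa$ for a constant $\kappa$, then $\mathcal R\lesssim 1/s+\diam/(sm)$ for every linking design.
\item[(b)] Under B4, $\mathcal R\gtrsim1/s$ for every linking design, and $\mathcal R\gtrsim\min\{1,\,1/s+T/(sm)\}$ for the chain.
\end{enumerate}
\end{theorem}

\begin{corollary}[Number of Forms That Can Be Linked]
Consider chains under B4, with $m\to\infty$, $s/m\to\infty$ and $s\le m^\kappa$. The maximum risk of the CJMLE over $\mathcal P$ tends to zero if and only if $T/m\to0$. The minimax risk tends to zero if and only if $T/(sm)\to0$.
\end{corollary}

For instance, when $s=T=m^2$, Theorem~\ref{thm:rot}(b) applies to the CJMLE, while another estimator has risk $O(1/m)$ throughout $\mathcal P$.

\section{Bias-Corrected Linking}\label{sec:alg}

To attain Theorem~\ref{thm:minimax}(a), we make the bias of each link as small as its variance, which is of order $1/(sm)$. The construction uses four known ideas: randomized splitting of binary data (Leiner, Duan, Wasserman and Ramdas, 2025), row-wise refitting (Chen and Li, 2024), Taylor corrections built from independent estimates (e.g., Koltchinskii and Li, 2023), and the skeleton identity for low-rank matrices (Goreinov, Tyrtyshnikov and Zamarashkin, 1997). Each response is observed only once, so we obtain the independent estimates recursively from other rows and columns.

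A \emph{rectangle} $(e,b)$ is the $s\times m$ table of a group $e$ and a block $b\in e$. Given pilot values $x_i^0$ and $\beta_j^0=(d_j^0,a_j^0)$, a row set $R$, a column set $S$ and estimated logits $X_{ij}$, define
\begin{equation}\label{eq:summ}
p_i=\Big(1,\ \avg_{j\in S}X_{ij}a_j^0\Big),\qquad c_j=\avg_{i\in R}X_{ij}x_i^0,\qquad Z=\avg_{i\in R}x_i^0p_i^\top .
\end{equation}
If the logits are exact and $Z$ is invertible, then $p_i^\top Z^{-1}c_j$ is the logit at $(i,j)$, even when $i\notin R$ and $j\notin S$.

Choose a large constant $C'$ and then a large constant $C''$. Let $\inv$ be a smooth compactly supported matrix function with $\inv(Z)=Z^{-1}$ whenever $\|Z\|,\|Z^{-1}\|\le C''$. Put $L_0=0$, $L_{k+1}=(k+1)(L_k+1)$ and $k_*=\lceil4\kappa\rceil+3$. An empty average is taken to be zero.

\begin{algorithm}[Bias-Corrected Linking]\label{alg}\
\begin{enumerate}
\item (Pilot) Flip each response independently with probability $1/4$ to get $Y'_{ij}$. On each rectangle, solve \eqref{eq:lik} with $2Y'_{ij}-1/2$ in place of $Y_{ij}$, obtaining $(\check x_i,\check\beta_j)$. With the same criterion and the bound $C'$, refit each person given the $\check\beta_j$ and each item given the $\check x_i$. Call the results $x_i^0$ and $\beta_j^0$. Put $M^0_{ij}=x_i^{0\top}\beta_j^0$ and $y_{ij}=M^0_{ij}+(2Y'_{ij}-1)\log3$.

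\item (Bias correction) Divide the rows of each rectangle into $L_{k_*}+1$ parts by independent uniform labels, and likewise the columns. A \emph{cell} is the product of a row part and a column part. A level-$k$ estimate on a cell uses $L_k$ auxiliary row parts and $L_k$ auxiliary column parts, different from those of the cell. At level $0$ it is $M^0$.

For level $k+1$ on a cell $R_0\times S_0$, divide the auxiliary parts into $k+1$ packets, each with $L_k+1$ parts of either kind. From packet $l$ select a row part $R$ and a column part $S$. Using the rest of the packet as auxiliary parts, compute level-$k$ estimates on $R_0\times S$, $R\times S$ and $R\times S_0$. Use them in \eqref{eq:summ} to form $X^{(l)}_{ij}=p_i^\top\inv(Z)c_j$ on $R_0\times S_0$. The level-$(k+1)$ estimate is
\begin{equation}\label{eq:rec}
X_{ij}=M^0_{ij}+\frac{Y_{ij}-f(y_{ij})}{f'(y_{ij})}-\sum_{n=2}^{k+1}\frac{f^{(n)}(y_{ij})}{n!\,f'(y_{ij})}\prod_{l=1}^n\big(X^{(l)}_{ij}-M^0_{ij}\big).
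\end{equation}
Compute the level-$k_*$ estimate on every cell.

\item (Linking) For each group, fix the values $x_i^0$ from one of its rectangles. For each block, fix the values $a_j^0$ from one of its rectangles. With these weights, compute \eqref{eq:summ} on each whole rectangle $(e,b)$, giving $p_{ib}$, $c_{ej}$ and $Z_{eb}$. Fix a root block $o$. Let $\Pi_b$ be the ordered product of the factors $\inv(Z_{eb'})Z_{eb''}$ over the steps $b'\to b''$, $e=\{b',b''\}$, of a shortest path from $o$ to $b$.

\item (Output) For $j\in b$ choose an edge $e\ni b$ and compute $\bar\beta_j=\Pi_b\inv(Z_{eb})c_{ej}$. For $e=\{b,b'\}$ compute
\[
\bar S_e=\inv(\Pi_b)^\top\Big(\avg_{i\in e}p_{ib}p_{ib'}^\top\Big)\inv(\Pi_{b'}).
\]
Project each $\bar\beta_j$ and $\bar S_e$ onto the Euclidean ball of radius $C''$. Treat $\avg_e\bar S_e$ as a second moment matrix of $(1,\theta)$, form the corresponding covariance matrix of $\theta$, and project it onto the positive semidefinite cone to get $\bar\Sigma$. Output the matrix with rows $\bar\Sigma^{1/2}\bar a_j$, where $\bar a_j$ is the loading part of $\bar\beta_j$.
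\end{enumerate}
\end{algorithm}

\section{Discussion}\label{sec:disc}

The guarantee for joint maximum likelihood extends from uniform sampling to linking designs whenever $\lambda m^2\to\infty$. For chains and grids with large groups, this condition is also necessary. On chains the restriction is due to the estimator, since the data support much longer ones.

Several limitations should be noted. First, the lower bounds are worst-case statements. The examples arrange the items periodically, and we do not claim that every item pool produces a drift. Second, the results are for the logistic link and for equal block and group sizes, and Theorem~\ref{thm:lower} requires $s/m$ to exceed a constant. Third, they concern the global maximizer, not the output of a particular optimization routine. Fourth, Algorithm~\ref{alg} only establishes what is statistically possible. Its constants are very large, and we have not studied it numerically. A practical correction with the same rate, and the minimax rate for designs other than chains, are left open here.

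\appendix
\section*{Supplementary Material}

We drop the stars on the true parameters and put $M_{ij}=x_i^\top\beta_j$, $\varepsilon_{ij}=Y_{ij}-f(M_{ij})$ and $w_{ij}=f'(M_{ij})$. Sums run over observed pairs. We write $i\in e$ and $j\in e$ for the people and items of form $e$. For each block $b$, fix an edge $e(b)\ni b$. Note that $|\mathcal V|\asymp|\mathcal E|$.

A matrix is called \emph{affine} if it has the form $g=\left(\begin{smallmatrix}1&0\\ \mu&G\end{smallmatrix}\right)$. The map $x\mapsto gx$, $\beta\mapsto g^{-\top}\beta$ preserves all logits and sends $a$ to $G^{-\top}a$. The linear part of $g$ or $g_b$ is denoted by $G$ or $G_b$. A matrix is \emph{well conditioned} if it and its inverse have norm $O(1)$.

We use one standard fact about random matrices. If an $n_1\times n_2$ matrix has independent, centered, uniformly bounded entries, its operator norm is $O(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

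\section{Deterministic Lemmas}

\begin{lemma}\label{lem:align}
Let $(x_i,\beta_j)$ and $(x_i',\beta_j')$, $i\le n_1$, $j\le n_2$, have norms $O(1)$. Suppose that the covariance matrix of the $\theta_i$ and the matrix $\avg a_ja_j^\top$ have eigenvalues $\gtrsim1$. Put $\delta^2=\avg_{i,j}(x_i'^\top\beta_j'-x_i^\top\beta_j)^2$. There is a well conditioned affine $g$ such that
\[
\avg_i\|g^{-1}x_i'-x_i\|^2+\avg_j\|g^\top\beta_j'-\beta_j\|^2\lesssim\delta^2 .
\]
\end{lemma}

\begin{proof}
If $\delta$ exceeds a small constant, take $g=I$. Otherwise let $\Theta,\Theta'$ be the centered trait matrices and $A,A'$ the loading matrices. Centering is an orthogonal projection, so $\|\Theta'A'^\top-\Theta A^\top\|_F\le\delta\sqrt{n_1n_2}$. The $K$th singular value satisfies $\sigma_K(\Theta A^\top)\gtrsim\sqrt{n_1n_2}$. Hence $\sigma_K(\Theta')\gtrsim\sqrt{n_1}$ and $\sigma_K(A')\gtrsim\sqrt{n_2}$.

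Put $G^\top=A^\top A'(A'^\top A')^{-1}$. Then $\|G\|\lesssim1$ and $\|\Theta'-\Theta G^\top\|_F\lesssim\delta\sqrt{n_1}$, which also gives $\sigma_K(G)\gtrsim1$. Choosing $\mu$ to match the means yields $\avg\|x_i'-gx_i\|^2\lesssim\delta^2$. Finally,
\[
x_i^\top(g^\top\beta_j'-\beta_j)=(x_i'^\top\beta_j'-x_i^\top\beta_j)-(x_i'-gx_i)^\top\beta_j'
\]
has mean square $O(\delta^2)$, and the eigenvalues of $\avg x_ix_i^\top$ are $\gtrsim1$.
\end{proof}

\begin{lemma}\label{lem:std}
Let $G$ be well conditioned, let $\Sigma\succeq0$ have norm $O(1)$, and let the $a_j$ have norm $O(1)$. Then $O=(GG^\top)^{1/2}G^{-\top}$ is orthogonal, and for any vectors $a_j'$,
\[
\avg_j\|\Sigma^{1/2}a_j'-Oa_j\|^2\lesssim\avg_j\|a_j'-G^{-\top}a_j\|^2+\|\Sigma-GG^\top\|_F^2 .
\]
\end{lemma}

\begin{proof}
Orthogonality is immediate. The bound follows from the triangle inequality and $\|\Sigma^{1/2}-(GG^\top)^{1/2}\|_F\le\|\Sigma-GG^\top\|_F/\sigma_K(G)$.
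\end{proof}

Now let $(x_i^\circ,\beta_j^\circ)$ be any feasible point of \eqref{eq:lik} that satisfies B3 with some fixed positive constant. It may depend on the data. Put
\[
R_{ij}=Y_{ij}-f(x_i^{\circ\top}\beta_j^\circ),\qquad S_{ej}=\sum_{i\in e}R_{ij}x_i^\circ,\qquad
\delta_e^2=\avg_{i,j\in e}(\hat x_i^\top\hat\beta_j-x_i^{\circ\top}\beta_j^\circ)^2 .
\]
Let $R_e$ be the residual matrix of form $e$. Let $g_e$ be given by Lemma~\ref{lem:align} on this form, with the CJMLE as the primed configuration. For $\eta>0$ define
\begin{align*}
\Xi={}&\frac1m\sum_i\Big\|\sum_jR_{ij}a_j^\circ\Big\|^2+\frac1s\sum_j\Big\|\sum_{e\ni j}S_{ej}\Big\|^2
+\frac1{sm}\sum_e\sum_{b\in e}\Big\|\sum_{j\in b}a_j^\circ S_{ej}^\top\Big\|_F^2\\
&+sm\,\#\{e:\|R_e\|>\eta\sqrt{sm}\}.
\end{align*}
The first two terms measure the person and item scores. The third measures the score for a change of coordinates across a single link.

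\begin{lemma}\label{lem:compare}
For a sufficiently small constant $\eta$, we have $sm\sum_e\delta_e^2\lesssim\Xi$. Also, $\|g_e-g_{e(b)}\|\lesssim\delta_e+\delta_{e(b)}$ whenever $b\in e$.
\end{lemma}

\begin{proof}
For $i,j\in e$ put $U_i=g_e^{-1}\hat x_i-x_i^\circ$ and $V_{ej}=g_e^\top\hat\beta_j-\beta_j^\circ$. The first coordinate of $U_i$ is zero. For $j\in b\in e$ put $V_j=V_{e(b)j}$ and $H_{eb}=g_e^\top g_{e(b)}^{-\top}-I$. Then
\[
V_{ej}=V_j+H_{eb}\beta_j^\circ+H_{eb}V_j .
\]
The matrix $H_{eb}$ is bounded and its first column is zero, so $H_{eb}\beta_j^\circ$ depends only on $a_j^\circ$. Solving for this term, averaging its square over $j\in b$ and using B3 gives $\|H_{eb}\|\lesssim\delta_e+\delta_{e(b)}$. This proves the second claim.

The logits of the two points differ by $U_i^\top\beta_j^\circ+x_i^{\circ\top}V_{ej}+U_i^\top V_{ej}$. The log-likelihood is strongly concave in the logits on $[-C^2,C^2]$, and its value at the CJMLE is at least its value at the reference point. Therefore
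\begin{align*}
sm\sum_e\delta_e^2\lesssim{}&\sum_iU_i^\top\sum_jR_{ij}\beta_j^\circ+\sum_jV_j^\top\sum_{e\ni j}S_{ej}+\sum_e\sum_{b\in e}\sum_{j\in b}S_{ej}^\top H_{eb}\beta_j^\circ\\
&+\sum_e\sum_{b\in e}\sum_{i\in e,\,j\in b}R_{ij}\big(U_i^\top V_{ej}+x_i^{\circ\top}H_{eb}V_j\big).
\end{align*}
Since the degrees are bounded,
\[
\frac1s\sum_i\|U_i\|^2+\frac1m\sum_j\|V_j\|^2+\sum_e\sum_{b\in e}\|H_{eb}\|^2\lesssim\sum_e\delta_e^2 .
\]
By the Cauchy--Schwarz inequality, the first three sums are $O\big((\Xi\,sm\sum_e\delta_e^2)^{1/2}\big)$. In the last sum, form $e$ contributes
\[
O\Big(\|R_e\|\sqrt{sm}\,\big(\delta_e^2+\textstyle\sum_{b\in e}\delta_{e(b)}^2\big)\Big).
\]
The forms with $\|R_e\|\le\eta\sqrt{sm}$ contribute $O(\eta\,sm\sum_e\delta_e^2)$ in total, which is absorbed on the left for small $\eta$. Each other form contributes $O(sm)$, because all its terms are bounded. The first claim follows.
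\end{proof}

\section{Locating the Maximizer}

A \emph{drift pattern} consists of deterministic item parameters $\beta_j^\flat=(d_j^\flat,a_j^\flat)$, well conditioned affine matrices $h_e$, and vectors $\gamma_{ej}=O(1)$ with the following properties. For $i,j\in e$, and for $e'$ sharing a block with $e$,
\begin{equation}\label{eq:pattern}
h_e^\top\beta_j^\flat=\beta_j+\frac{\gamma_{ej}}m+O(m^{-2}),\qquad \|h_e-h_{e'}\|\lesssim\frac1m,\qquad \|h_ex_i\|,\ \|\beta_j^\flat\|\le C_0 .
\end{equation}
Let $\mathcal I_i=\sum_jw_{ij}a_ja_j^\top$, whose eigenvalues are of order $m$. For $i,j\in e$ define
\begin{equation}\label{eq:q}
q_{ij}=x_i^\top\gamma_{ej}-\frac m2\tanh(M_{ij}/2)\,a_j^\top\mathcal I_i^{-1}a_j,\qquad
q_{ij}^\perp=q_{ij}-a_j^\top\mathcal I_i^{-1}\sum_lw_{il}q_{il}a_l .
\end{equation}
The second term of $q_{ij}$ is the leverage term in the bias formula for logistic regression (Cordeiro and McCullagh, 1991). Put $D=\max|q_{ij}^\perp|$ and $\omega=(m/s+1/m)^{1/2}$. Both are $O(1)$. We have $D=0$ if, for each person $i$, $q_{ij}$ is a linear function of $a_j$.

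\begin{proposition}\label{prop}
Suppose that B1 and B3 hold and that $m$ exceeds a sufficiently large constant. For a given drift pattern there are random well conditioned affine matrices $g_b$ such that
\begin{align}
\E\avg_{\{b,b'\}\in\mathcal E}\|g_b-g_{b'}\|^2&\lesssim(D+\omega)^2/m^2,\label{eq:Pa}\\
\E\avg_b\avg_{j\in b}\|\hat a_j-G_b^{-\top}a_j^\flat\|^2&\lesssim1/s+(D+\omega)^2/m^2,\label{eq:Pb}\\
\E\avg_e\avg_{b\in e}\Big\|\avg_{i\in e}\hat x_i\hat x_i^\top-g_bh_e\Big(\avg_{i\in e}x_ix_i^\top\Big)h_e^\top g_b^\top\Big\|^2&\lesssim1/m^2.\label{eq:Pc}
\end{align}
Moreover, the expected mean squared error of the observed logits is $O(1/m)$. The constants may also depend on those in the definition of the pattern.
\end{proposition}

\begin{proof}
Write $O_*(t)$ for a random quantity whose $L^p$ norm is $O(t)$ for each fixed $p$, uniformly in its indices. By the Marcinkiewicz--Zygmund inequality, a sum of $k$ independent $O_*(t)$ terms equals its mean plus $O_*(\sqrt k\,t)$.

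\emph{Step 1: the reference point.} For $i\in e$ define
\begin{align*}
u_i&=\mathcal I_i^{-1}\sum_j\varepsilon_{ij}a_j=O_*(m^{-1/2}),\\
u_i'&=-\mathcal I_i^{-1}\sum_ja_j\Big\{\frac{w_{ij}x_i^\top\gamma_{ej}}m+\frac{f''(M_{ij})}2(a_j^\top u_i)^2\Big\}=O_*(m^{-1}),\\
v_j&=\Big(\sum_iw_{ij}x_ix_i^\top\Big)^{-1}\sum_i\varepsilon_{ij}x_i=O_*(s^{-1/2}).
\end{align*}
The sums in $v_j$ run over everyone who answers item $j$. Let $\bar u_i=u_i+u_i'$ and $\bar v_j=v_j$, except that each is set to zero if its norm exceeds a small constant. The moment bounds give $\bar u_i=u_i+u_i'+O_*(m^{-2})$ and $\bar v_j=v_j+O_*(s^{-2})$. For $i\in e$ and $j\in b$ set
\[
x_i^\circ=h_e\{x_i+(0,\bar u_i)\},\qquad \beta_j^\circ=\beta_j^\flat+h_{e(b)}^{-\top}\bar v_j .
\]
Because of the truncation and $C_0<C$, this point is always feasible and satisfies B3 with a fixed constant.

For $j\in e$ write $h_e^\top\beta_j^\circ=\beta_j+\pi_{ej}$, and let $\pi^a_{ej}$ be the loading part of $\pi_{ej}$. By \eqref{eq:pattern},
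\[
\pi_{ej}=\gamma_{ej}/m+v_j+O_*(m^{-3/2})=O_*(\omega m^{-1/2}).
\]
Within form $e$, the vector $a_j^\circ$ is a fixed bounded matrix times $a_j+\pi^a_{ej}$. The reference logit is $M_{ij}+a_j^\top\bar u_i+x_i^\top\pi_{ej}+\bar u_i^\top\pi^a_{ej}$. A Taylor expansion of $f$ gives
\begin{equation}\label{eq:resid}
R_{ij}=\varepsilon_{ij}-w_{ij}a_j^\top u_i-w_{ij}x_i^\top v_j-\zeta_{ij}+O_*(\omega/m),
\end{equation}
where
\[
\zeta_{ij}=w_{ij}a_j^\top u_i'+\frac{w_{ij}x_i^\top\gamma_{ej}}m+\frac{f''(M_{ij})}2(a_j^\top u_i)^2=O_*(1/m).
\]
The variable $\zeta_{ij}$ depends only on row $i$, and $\sum_j\zeta_{ij}a_j=0$. Since $\E u_iu_i^\top=\mathcal I_i^{-1}$ and $f''(y)=-f'(y)\tanh(y/2)$, we have $\E\zeta_{ij}=w_{ij}q_{ij}^\perp/m$.

\emph{Step 2: person scores.} By \eqref{eq:resid} and the definition of $u_i$,
\[
\sum_jR_{ij}a_j=-\sum_jw_{ij}a_jx_i^\top v_j+O_*(\omega)=O_*(\omega),
\]
because the $v_j$ are independent and centered. Next, $R_{ij}-\varepsilon_{ij}=O_*(m^{-1/2})$, so
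\[
\sum_jR_{ij}\pi_{ej}=\sum_j\varepsilon_{ij}(\gamma_{ej}/m+v_j)+O_*(\omega).
\]
The terms of the last sum are independent, with means $O(1/s)$ and sizes $O_*(\omega m^{-1/2})$. It follows that
\begin{equation}\label{eq:s1}
\sum_jR_{ij}a_j^\circ=O_*(\omega).
\end{equation}

\emph{Step 3: item and link scores.} Put $\nu_{ej}=\sum_{i\in e}(\varepsilon_{ij}-w_{ij}x_i^\top v_j)x_i$. These vectors are centered, independent across $j$, and $O_*(\sqrt s)$. They satisfy $\sum_{e\ni j}\nu_{ej}=0$. By \eqref{eq:resid},
\begin{align*}
h_e^{-1}S_{ej}=\nu_{ej}+\sum_{i\in e}\Big\{&-w_{ij}(a_j^\top u_i)x_i-\zeta_{ij}x_i\\
&+(\varepsilon_{ij}-w_{ij}a_j^\top u_i)(0,u_i)+\varepsilon_{ij}(0,u_i')\Big\}+O_*(s\omega/m).
\end{align*}
The expressions in braces are independent across $i$ and are $O_*(m^{-1/2})$. Their sum thus differs from its mean by $O_*(\sqrt{s/m})=O_*(s\omega/m)$.

Consider the means of the four terms in braces. The first is zero and the second is $O(D/m)$. The third is zero, because $\E\varepsilon_{ij}u_i=w_{ij}\mathcal I_i^{-1}a_j$. The fourth is $O(m^{-2})$, because $\E\varepsilon_{ij}(a_l^\top u_i)^2=(a_l^\top\mathcal I_i^{-1}a_j)^2\,\E\varepsilon_{ij}^3$. Hence
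\[
S_{ej}=h_e\nu_{ej}+O_*\big(s(D+\omega)/m\big).
\]
For $j\in b$ we have $\sum_{e\ni j}h_e\nu_{ej}=\sum_{e\ni j}(h_e-h_{e(b)})\nu_{ej}=O_*(\sqrt s/m)$. Also $\sum_{j\in b}a_j\nu_{ej}^\top=O_*(\sqrt{sm})$ by independence, and $\sum_{j\in b}\pi^a_{ej}\nu_{ej}^\top=O_*(\omega\sqrt{sm})$ by the triangle inequality. Since $\sqrt{sm}\le s\omega$, we obtain
\begin{equation}\label{eq:s2}
\sum_{e\ni j}S_{ej}=O_*\big(s(D+\omega)/m\big),\qquad \sum_{j\in b}a_j^\circ S_{ej}^\top=O_*\big(s(D+\omega)\big).
\end{equation}

\emph{Step 4: conclusion.} The noise matrix of a form has operator norm $O_*(\sqrt s)$, and it differs from $R_e$ by $O_*(\sqrt s)$ in Frobenius norm. Markov's inequality gives $P(\|R_e\|>\eta\sqrt{sm})\lesssim m^{-3}$. Together with \eqref{eq:s1} and \eqref{eq:s2}, this yields $\E\,\Xi\lesssim|\mathcal E|\,s(D+\omega)^2/m$. By Lemma~\ref{lem:compare},
\[
\E\avg_e\delta_e^2\lesssim(D+\omega)^2/m^2 .
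\]
Take $g_b=g_{e(b)}$. The second claim of Lemma~\ref{lem:compare} gives \eqref{eq:Pa}. Lemma~\ref{lem:align} and $\beta_j^\circ-\beta_j^\flat=O_*(s^{-1/2})$ give \eqref{eq:Pb}. Since $\avg_{i\in e}u_ix_i^\top=O_*((sm)^{-1/2})$, we have
\[
\avg_{i\in e}x_i^\circ x_i^{\circ\top}=h_e\Big(\avg_{i\in e}x_ix_i^\top\Big)h_e^\top+O_*(1/m),
\]
and \eqref{eq:Pc} follows from the same two lemmas. Finally, the reference logits are $M_{ij}+O_*(m^{-1/2})$, which proves the last assertion.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper}--\ref{thm:rot}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both errors are bounded and $\lambda\le2d_{\max}$, so we may assume that $m$ is large. Apply Proposition~\ref{prop} with $\beta_j^\flat=\beta_j$, $h_e=I$ and $\gamma_{ej}=0$. This gives the bound for the logits.

Among the $g_b$, let $g$ be the one closest to their average in Frobenius norm. By the variational characterization of $\lambda$,
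\begin{equation}\label{eq:poinc}
\sum_b\|g_b-g\|_F^2\le\frac2\lambda\sum_{\{b,b'\}\in\mathcal E}\|g_b-g_{b'}\|_F^2 .
\end{equation}
By \eqref{eq:Pa}, we may therefore replace every $g_b$ by $g$ in \eqref{eq:Pb} and \eqref{eq:Pc} at a cost $O(1/(\lambda m^2))$. By B2, $\avg_ix_ix_i^\top=I$. Averaging over the groups gives $\E\|\avg_i\hat x_i\hat x_i^\top-gg^\top\|^2\lesssim1/(\lambda m^2)$, and hence $\E\|\hat\Sigma-GG^\top\|^2\lesssim1/(\lambda m^2)$. Lemma~\ref{lem:std} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The example.} Let each group be uniform on $\{-1,1\}^K$, and let all intercepts be zero. Put $L=\lfloor m/(10K)\rfloor$, and let the height $z(t)$ be the distance from $t$ to the nearest multiple of $2L$. Put $\chi_z=1+(z\bmod3)$. In a block of layer $t$, each factor has $m/K$ items that load only on it, with loading $\chi_{z(t)}$. By B4, these parameters belong to $\mathcal P$.

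Consider a form whose blocks have loadings $\chi$ and $\chi'$. Then $\mathcal I_i=(m/K)\{\chi^2f'(\chi)+\chi'^2f'(\chi')\}I$. For $j$ in the first block,
\[
\frac m2\tanh(M_{ij}/2)\,a_j^\top\mathcal I_i^{-1}a_j=\phi(\chi,\chi')M_{ij},\qquad
\phi(\chi,\chi')=\frac{K\chi\tanh(\chi/2)}{2\{\chi^2f'(\chi)+\chi'^2f'(\chi')\}} .
\]
Let $\psi(\chi,\chi')=\phi(\chi',\chi)-\phi(\chi,\chi')$. To three decimals, $\psi(1,2)/K$, $\psi(2,3)/K$ and $\psi(3,1)/K$ equal $0.860$, $0.721$ and $-1.868$. Hence
\[
\Psi=\psi(1,2)+\psi(2,3)+\psi(3,1)<-K/4 .
\]

\emph{The drift pattern.} Put $\Lambda_0=0$, $\Lambda_{z+1}=\Lambda_z+\psi(\chi_z,\chi_{z+1})$ and $\Gamma_t=\exp(\Lambda_{z(t)}/m)$. Then $e^{-1/5}\le\Gamma_t\le e^{1/5}$. Set $\beta_j^\flat=\Gamma_t\beta_j$ in layer $t$. For a form whose smaller height is $z$, set $h_e=\operatorname{diag}(1,e^{-\Lambda_z/m}I)$. Then \eqref{eq:pattern} holds, with $\gamma_{ej}=0$ at height $z$ and $\gamma_{ej}=\psi(\chi_z,\chi_{z+1})\beta_j$ at height $z+1$.

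If the form joins heights $z$ and $z+1$, then $q_{ij}=-\phi(\chi_z,\chi_{z+1})\theta_i^\top a_j$ on both blocks. If both heights are $z$, then $q_{ij}=-\phi(\chi_z,\chi_z)\theta_i^\top a_j$. Thus $D=0$.

\emph{The loss.} Let $Q$ attain the minimum in $\loss(\tilde A)$, and put $W_b=Q^\top\hat\Sigma^{1/2}G_b^{-\top}$. For an item $j$ in block $b$ of layer $t=t(b)$,
\[
Q^\top\tilde a_j-a_j=(\Gamma_tW_b-I)a_j+Q^\top\hat\Sigma^{1/2}(\hat a_j-G_b^{-\top}a_j^\flat).
\]
By B3 and \eqref{eq:Pb},
\[
\E\avg_b\|W_b-\Gamma_{t(b)}^{-1}I\|^2\lesssim\E\,\loss(\tilde A)+1/s+\omega^2/m^2 .
\]
Also $\|W_b-W_{b'}\|\lesssim\|g_b-g_{b'}\|$. Apply the Cauchy--Schwarz inequality along the path from $(t,y)$ to $(t+k,y)$, sum over $t$ and $y$, and use \eqref{eq:Pa}. For $1\le k\le T$ this gives
\begin{equation}\label{eq:window}
\frac1{T+1}\sum_{t=0}^{T-k}(\Gamma_{t+k}^{-1}-\Gamma_t^{-1})^2\lesssim\E\,\loss(\tilde A)+\frac1s+\frac{k^2\omega^2}{m^2}.
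\end{equation}
Take $k=3\lfloor\min(T,L)/6\rfloor$, so that $k\asymp\min(T,m)$. For at least $T/4$ values of $t\le T-k$, the height is monotone on $[t,t+k]$, and then $|\Lambda_{z(t+k)}-\Lambda_{z(t)}|=k|\Psi|/3$. The left side of \eqref{eq:window} is therefore $\gtrsim k^2/m^2$. Since $\omega^2\le2/M_0$, the last term can be absorbed when $M_0$ is large. We conclude that
\[
\E\,\loss(\tilde A)+1/s\gtrsim\min\{1,T^2/m^2\}.
\]
Theorem~\ref{thm:minimax}(b), proved independently below, gives $\sup_{\mathcal P}\E\,\loss(\tilde A)\gtrsim1/s$. The two inequalities together prove the lower bound. For chains and grids, the matching upper bound follows from Theorem~\ref{thm:upper} and the boundedness of the loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rot}]
\emph{The drift pattern.} Say that the two halves of block $t$ have types $t$ and $t+1$. Put $\Gamma_t=\Rot(\rho t/m)$, and give each item of type $t$ the parameter $\beta_j^\flat=(0,\Gamma_t\alpha_t)$. The form joining blocks $t-1$ and $t$ contains the types $t+k$, $k=-1,0,1$, in numbers $n_k=m/2,\ m,\ m/2$. For this form take $h_e=\operatorname{diag}(1,\Gamma_t)$. Then \eqref{eq:pattern} holds, with $\gamma_{ej}=(0,\rho k\Rot(\pi/2)\alpha_{t+k})$ for type $t+k$.

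We claim that $D=0$. The only linear relation among the three loading vectors is that they sum to zero. It therefore suffices to show, for each person $i$, that the three values of $q_{ij}$ sum to zero. Put $y_k=\theta_i^\top\alpha_{t+k}$. Since $\Rot(\pi/2)(\alpha_{t+1}-\alpha_{t-1})=-\sqrt3\,\alpha_t$, the three values of $x_i^\top\gamma_{ej}$ sum to $-\sqrt3\rho y_0$. We must show that
\begin{equation}\label{eq:bal}
\frac m2\sum_k\tanh(y_k/2)\,l_k=-\sqrt3\,\rho\,y_0,\qquad l_k=\alpha_{t+k}^\top\mathcal I_i^{-1}\alpha_{t+k}.
\end{equation}
Put $\sigma_k=1/\{n_kf'(y_k)\}$. The matrix with rows $\sigma_k^{-1/2}\alpha_{t+k}^\top$ has as its column space the orthogonal complement of $(\sigma_k^{1/2})_k$. The diagonal of the projection onto this space gives
\[
l_k=\sigma_k-\sigma_k^2/(\sigma_{-1}+\sigma_0+\sigma_1).
\]
The vector $(y_{-1},y_0,y_1)$ is a permutation of $(-\xi,\xi,0)$. If $y_0=0$, both sides of \eqref{eq:bal} vanish. By a change of sign and the symmetry $k\mapsto-k$, the other cases reduce to $(-\xi,\xi,0)$. There, with $w=f'(\xi)$, we have $(\sigma_{-1},\sigma_0,\sigma_1)=(2/w,\,1/w,\,8)/m$, and so
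\[
l_{-1}-l_0=\frac{(\sigma_{-1}-\sigma_0)\,\sigma_1}{\sigma_{-1}+\sigma_0+\sigma_1}=\frac8{m(3+8w)} .
\]
The left side of \eqref{eq:bal} is $-4\tanh(\xi/2)/(3+8w)$, which equals $-\sqrt3\rho\xi$ by \eqref{eq:rho}. This proves the claim.

Note that $\omega\to0$ and $a_j^\flat=\Gamma_{t_j}a_j+O(1/m)$. Also, the average of $a_ja_j^\top$ over any three consecutive blocks is $(r^2/2)I$.

\emph{Part (a).} Here $\lambda m^2\asymp1$. By \eqref{eq:Pa} and \eqref{eq:poinc}, a single well conditioned $g$ satisfies $\E\avg_b\|g_b-g\|^2\to0$. Every group has $\avg x_ix_i^\top=I$ and every $h_e$ is orthogonal, so \eqref{eq:Pc} gives $\hat\Sigma-GG^\top\to0$. The first limit now follows from \eqref{eq:Pb} and Lemma~\ref{lem:std}. Consequently,
\[
\loss(\tilde A)=r^2-\max_Q\avg_ja_j^\top Q\Gamma_{t_j}a_j+o_p(1)
=r^2-\frac{r^2}2\max_Q\operatorname{tr}\Big(Q\avg_t\Gamma_t\Big)+o_p(1).
\]
The average of the $\Gamma_t$ tends to $\frac{\sin(\rho\tau/2)}{\rho\tau/2}\Rot(\rho\tau/2)$, which gives the second limit.

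\emph{Part (b).} Let $k$ be a multiple of three within distance three of $2\pi m/\rho$. Cut the chain into windows of $k$ blocks. The leftover blocks form a vanishing fraction. By \eqref{eq:Pb},
\[
J^{-1}\tilde A^\top A^*=\hat\Sigma^{1/2}\avg_t\Big(G_t^{-\top}\Gamma_t\avg_{j\in t}a_ja_j^\top\Big)+o_p(1).
\]
By \eqref{eq:Pa} and the Cauchy--Schwarz inequality, replacing $G_t$ by its value at the start of its window causes a mean squared error $O(k^2\omega^2/m^2)=o(1)$. Each window covers one full turn up to an angle $O(1/m)$. The window average of $\Gamma_t\avg_{j\in t}a_ja_j^\top$ is therefore $O(1/m)$, and the result follows.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

\begin{proof}[Proof of part (a)]
If $m$ is bounded or $\diam>sm$, the zero estimator suffices. Otherwise we use Algorithm~\ref{alg}.

\emph{Step 1: the pilot.} The variables $\varepsilon'_{ij}=2Y'_{ij}-1/2-f(M_{ij})$ are independent, bounded and centered. On a rectangle, let $\Delta$ be the error of the logit matrix of $(\check x_i,\check\beta_j)$. Its rank is at most $2K+2$. Strong concavity gives
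\[
\|\Delta\|_F^2\lesssim\langle\varepsilon',\Delta\rangle\lesssim\|\varepsilon'\|\,\|\Delta\|_F .
\]
With probability at least $1-2e^{-s}$ we have $\|\varepsilon'\|\lesssim\sqrt s$. Lemma~\ref{lem:align} then gives a well conditioned affine $g$ with
\[
\avg_i\|\check x_i-gx_i\|^2+\avg_j\|\check\beta_j-g^{-\top}\beta_j\|^2\lesssim1/m .
\]
Take $C'$ larger than the resulting bounds on $\|gx_i\|$ and $\|g^{-\top}\beta_j\|$. The refitting criterion of person $i$ is strongly concave with modulus $\gtrsim m$, and its gradient at $gx_i$ is $G^{-\top}\sum_j\varepsilon'_{ij}a_j+O(\sqrt m)$. For item $j$ the modulus is $\gtrsim s$, and the gradient at $g^{-\top}\beta_j$ is $g\sum_i\varepsilon'_{ij}x_i+O(s/\sqrt m)$. By Hoeffding's inequality, outside an event of probability $O(se^{-c\sqrt m})$ for some $c>0$,
\begin{equation}\label{eq:pilot}
\max_i\|x_i^0-gx_i\|+\max_j\|\beta_j^0-g^{-\top}\beta_j\|\lesssim\delta:=m^{-1/4}.
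\end{equation}
By the same inequality, outside an event of probability $O(e^{-cm})$, every part has at least half its expected size and satisfies B3 with $c_0/2$. Call a rectangle \emph{good} if this and \eqref{eq:pilot} hold. As $s\le m^\kappa$, a given rectangle fails to be good with probability $O(1/(sm))$.

Condition on $Y'$ and on the labels. By Bayes' formula, the $Y_{ij}$ remain independent, with success probabilities $f(M_{ij}+(2Y'_{ij}-1)\log3)$. Until the last paragraph of the proof, expectations are conditional and all rectangles used are assumed to be good.

When $X=M$, the quantities in \eqref{eq:summ} are
\begin{equation}\label{eq:skeleton}
p_i=Bx_i,\qquad c_j=F\beta_j,\qquad Z=FB^\top .
\end{equation}
Here $F=\avg_{i\in R}x_i^0x_i^\top$, and $B$ is the affine matrix whose last $K$ rows are $\avg_{j\in S}a_j^0\beta_j^\top$. Both are well conditioned by \eqref{eq:pilot}, whether $R$ and $S$ are parts or a whole group and block. In particular, $p_i^\top\inv(Z)c_j=M_{ij}$ when $C''$ is large.

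\emph{Step 2: variances.} Call an array $X$ \emph{regular} if its entries are $O(1)$, it depends only on the responses in its rectangle, and changing $Y_{i'j'}$ changes $X_{ij}$ by
\[
O\big((1_{\{i=i'\}}+1/s)(1_{\{j=j'\}}+1/m)\big).
\]
Sums and entrywise products of a bounded number of regular arrays are regular. For regular inputs to \eqref{eq:summ}, changing $Y_{i'j'}$ changes $p_i$, $c_j$ and $Z$ by, respectively,
\[
O\big((1_{\{i=i'\}}+1/s)/m\big),\qquad O\big((1_{\{j=j'\}}+1/m)/s\big),\qquad O\big(1/(sm)\big).
\]
If two functions of independent variables change by at most $t_k$ and $t_k'$ when the $k$th variable changes, their covariance is at most $\sum_kt_kt_k'$ in absolute value. This follows by expanding both in martingale differences. Hence, entry by entry, $\operatorname{Var}(c_j)\lesssim1/s$, while
\[
\operatorname{Var}(Z),\qquad \operatorname{Cov}\big(\inv(Z),c_j\big),\qquad \operatorname{Cov}\big(p_i,\inv(Z)c_j\big)
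\]
are all $O(1/(sm))$. Smoothness gives $\E\inv(Z)=\inv(\E Z)+O(1/(sm))$. Suppose that the inputs are regular and have bias $|\E X_{ij}-M_{ij}|\le t$. It follows from \eqref{eq:skeleton} that the array $p_i^\top\inv(Z)c_j$ is regular and has bias $O(t+1/(sm))$.

\emph{Step 3: biases.} We show by induction that a level-$k$ estimate is regular, has bias $O(\delta^{k+1}+1/(sm))$, and uses only responses whose row and column both belong to its own or its auxiliary parts. For $k=0$ this follows from \eqref{eq:pilot}.

Assume the claim for $k$. By Step 2, each $X^{(l)}$ is regular with bias $O(\delta^{k+1}+1/(sm))$. Every response used by $X^{(l)}$ has one index in packet $l$, and its other index lies in packet $l$, $R_0$ or $S_0$. Different packets therefore use disjoint sets of responses, so the $X^{(l)}$ are independent. Put $\Delta_{ij}=M_{ij}-M^0_{ij}=O(\delta)$. For $n\ge2$,
\[
\E\prod_{l=1}^n\big(X^{(l)}_{ij}-M^0_{ij}\big)=\Delta_{ij}^n+O\big(\delta^{k+2}+1/(sm)\big).
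\]
Since $\E Y_{ij}=f(y_{ij}+\Delta_{ij})$, Taylor's theorem shows that \eqref{eq:rec} has bias $O(\delta^{k+2}+1/(sm))$. Regularity and the restriction on the responses are clear from \eqref{eq:rec}. This completes the induction. At level $k_*$ the bias is $O(1/(sm))$, and the arrays of different rectangles are independent.

\emph{Step 4: products along paths.} Let $B_b$ and $F_e$ be the matrices in \eqref{eq:skeleton} for the weights chosen in the linking step, so that $Z_{eb}$ estimates $F_eB_b^\top$. By Steps 2 and 3,
\[
\inv(Z_{eb'})Z_{eb''}=B_{b'}^{-\top}(I+\Omega_e)B_{b''}^\top,\qquad \|\E\Omega_e\|+\E\|\Omega_e\|^2\lesssim1/(sm).
\]
The $\Omega_e$ along a path are independent. Thus $\Pi_b=B_o^{-\top}WB_b^\top$, where $W$ is a product of $k\le\diam\le sm$ independent factors $I+\Omega_e$. Conditioning on one factor at a time gives, for a constant $c$,
\[
\E\|W\|_F^2\le(K+1)\Big(1+\frac c{sm}\Big)^k,\qquad \|\E W-I\|\le\Big(1+\frac c{sm}\Big)^k-1 .
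\]
Expanding the square yields $\E\|W-I\|_F^2\lesssim\diam/(sm)$.

For $e=\{b,b'\}$, the matrix $\avg_{i\in e}p_{ib}p_{ib'}^\top$ estimates $B_b(\avg_{i\in e}x_ix_i^\top)B_{b'}^\top$. Its bias is $O(1/(sm))$ because the two rectangles are independent. Its variance is $O(1/(sm))$ because one response changes it by $O(1/(sm))$. Therefore
\[
\E\|\bar\beta_j-B_o^{-\top}\beta_j\|^2\lesssim\frac1s+\frac{\diam}{sm},\qquad
\E\Big\|\bar S_e-B_o\Big(\avg_{i\in e}x_ix_i^\top\Big)B_o^\top\Big\|^2\lesssim\frac{\diam}{sm}.
\]

Finally, we remove the conditioning. Set $B_o=I$ if the rectangle supplying its pilot is not good. Each of the above estimates involves $O(\diam)$ rectangles and is bounded after projection. Rectangles that are not good thus add only $O(\diam/(sm))$ to each mean squared error. By B2 and Jensen's inequality, $\avg_e\bar S_e$ estimates $B_oB_o^\top$ with mean squared error $O(\diam/(sm))$. Lemma~\ref{lem:std}, with $G$ the linear part of $B_o$, completes the proof.
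\end{proof}

\begin{proof}[Proof of part (b)]
Rotations preserve lengths, so $\loss(\bar A)\ge K^{-1}\avg_j(\|\bar a_j\|-\|a_j\|)^2$ for any estimator $\bar A$ with rows $\bar a_j$. Two Bernoulli laws whose logits differ by $y$ have Kullback--Leibler divergence at most $y^2/8$. We use the standard testing bounds in Tsybakov (2009, Chapter 2).

Start with groups uniform on $\{-1,1\}^K$ and zero intercepts. In each block, let each factor have $m/K$ items that load only on it, with loading one. First let these loadings vary freely in $\{1-c/\sqrt s,\ 1+c/\sqrt s\}$. For small $c$, all such parameters lie in $\mathcal P$, and changing one loading gives divergence $O(c^2)$. Assouad's lemma yields $\mathcal R\gtrsim1/s$.

For the chain, compare the starting parameters with the following alternative. Put $h^2=c\min\{1,T/(sm)\}$ and $z=(\avg_{1\le t\le T}e^{-2ht/T})^{1/2}$. Multiply the loadings of block $t$ by $ze^{ht/T}$, and divide the traits of the group joining blocks $t-1$ and $t$ by the same number. Condition B2 is preserved, and the alternative lies in $\mathcal P$ for small $c$. Each observed logit changes by $O(h/T)$, so the divergence is $O(smh^2/T)=O(c)$. The mean squared difference between the loading lengths is at least the variance of $ze^{ht/T}$ over $t=0,\dots,T$, which is $\gtrsim h^2$. Le Cam's two-point bound gives $\mathcal R\gtrsim\min\{1,T/(sm)\}$, and the two lower bounds together prove the claim.
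\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bishop, W. E. and Yu, B. M. (2014). Deterministic symmetric positive semidefinite matrix completion. \emph{Advances in Neural Information Processing Systems}, 27.

Chen, Yanxi (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Chen, Yudong, Xi, X. and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

Chen, Yunxiao, Li, C., Ouyang, J. and Xu, G. (2023). Statistical inference for noisy incomplete binary matrix. \emph{Journal of Machine Learning Research}, 24.

Chen, Yunxiao and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. \emph{Biometrika}, 109.

Chen, Yunxiao and Li, X. (2024). A note on entrywise consistency for mixed-data matrix completion. \emph{Journal of Machine Learning Research}, 25.

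Chen, Yunxiao, Li, X. and Zhang, S. (2019). Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. \emph{Psychometrika}, 84, 124--146. arXiv:1712.06748.

Chen, Yunxiao, Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. \emph{Journal of the American Statistical Association}, 115.

Cordeiro, G. M. and McCullagh, P. (1991). Bias correction in generalized linear models. \emph{Journal of the Royal Statistical Society, Series B}, 53.

Fern\'andez-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics}, 192.

Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. \emph{Linear Algebra and its Applications}, 261.

Guo, H. (2010). Accumulative equating error after a chain of linear equatings. \emph{Psychometrika}, 75.

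Guo, H., Liu, J., Dorans, N. J. and Feigenbaum, M. (2011). Multiple linking in equating and random scale drift. ETS Research Report RR-11-46.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: Splitting a single data point. \emph{Journal of the American Statistical Association}, 120.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zheng, R. and Tang, M. (2024). Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791.

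\endgroup
\end{document}
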